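# On the Lifting of Clique Facets to the Scheduling Polyhedron

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a job shop in which each item visits each machine at most once. Let $P$ be the closed convex hull of its schedules, and $P(K)$ the corresponding polyhedron for a set $K$ of operations on one machine. Balas showed that the nontrivial facets of $P(K)$ lift to facets of $P$ when $K$ is dominant. We give a necessary and sufficient rank condition for lifting, and a sufficient condition that is strictly weaker than dominance and can be checked in linear time. We then determine the complexity of the lifting problem for every fixed number $p\ge2$ of nonzero coefficients. For general arc lengths it is polynomial if $p=2$ and strongly NP-complete if $p\ge3$. Without set-up times it is polynomial if $p\le3$, and NP-complete but solvable in pseudo-polynomial time if $p\ge4$. The same classification holds for deciding whether all nontrivial facets of a clique with $p$ nodes lift.

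## 1. Introduction

Several items are to be processed, each by a prescribed chain of operations. Every operation uses one machine, and no item uses a machine twice. The set $N$ of operations has $n$ elements, including a dummy stop operation that follows all the others. A *schedule* is a vector $t\in\mathbb R^n$ such that

$$
\begin{array}{ll}
t_j\ge0, & j\in N,\\
t_j-t_i\ge \tau_i, & (i,j)\in A,\\
t_j-t_i\ge d_{ij}\ \vee\ t_i-t_j\ge d_{ji}, & (i,j)\in E.
\end{array}
$$

The *conjunctive* arcs in $A$ lead from each operation to the next one of its item, or to the stop. The *disjunctive* arcs in $E$ join, in both directions, operations on the same machine. Together they form the disjunctive graph $G$. As in [5], lengths are positive integers, and the triangle inequality holds on each machine. We say that $G$ has *no set-ups* if $d_{ij}\le\tau_i$ for all $(i,j)\in E$. It is *classical* if equality always holds; this is the ordinary job shop.

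The scheduling polyhedron $P$ is the closed convex hull of the schedules. It has dimension $n$ [5, Corollary 2.2]. For an operation $i$ other than the stop, let $B(i)$ be the set of earlier operations of its item, and let $L_i=\sum_{a\in B(i)}\tau_a$. For a set $V$ of such operations, put $B(V)=\bigcup_{i\in V}B(i)$. Let $T(V)$ be the set of vectors in $\mathbb R^V$ that satisfy $t_j\ge L_j$, $j\in V$, and all constraints with both ends in $V$.

A *clique* is a set $K$ of operations on one machine, and $P(K)=\operatorname{clconv}T(K)$. A facet inducing inequality for $P(K)$ is *nontrivial* if it has at least two nonzero coefficients. It *lifts* if, with zero coefficients outside $K$, it induces a facet of $P$.

We shall often use *delays* and *reduced lengths*,

$$u_j=t_j-L_j,\qquad w_{ij}=L_i+d_{ij}-L_j .$$

The conjunctive and sign constraints say that delays are nonnegative and nondecreasing along each item. A disjunction reads $u_j-u_i\ge w_{ij}\vee u_i-u_j\ge w_{ji}$.

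Call a disjunctive arc $(a,b)$, with $a\in B(i)$, $b\in B(h)$ and $i,h\in K$, *dominated* if

$$w_{ab}<w_{ih}.\tag{1.1}$$

This is condition (5.1) of Balas [5], who calls $K$ *dominant* if all these arcs are dominated. His lifting theorem [5, Theorem 5.5] says that the nontrivial facets of a dominant clique lift. The bounds $t_i\ge L_i$ have to be excluded from it, since they induce facets of $P$ only when $B(i)=\emptyset$ [5, Corollary 5.2].

Later work includes Queyranne's description of $P(K)$ for classical lengths and equal $L_i$ [10], and the use of one-machine inequalities as cuts by Applegate and Cook [4]; see the survey [11]. The lifting theorems of [3] concern a different formulation, for project scheduling. We know of no earlier weakening of dominance for $P$, and of no exact lifting criterion.

Section 2 gives such a criterion, through a formula for the dimension of the induced face. Section 3 shows that (1.1) need only be imposed on an easily found subset of the arcs. Section 4 gives exact polynomial tests for inequalities with two coefficients and, when there are no set-ups, with three. These are the nontrivial families listed explicitly in [5]. Section 5 proves matching hardness results and obtains our main theorem, summarized in Table 1. In particular, no condition checkable in polynomial time can be necessary and sufficient in general, unless $\mathsf P=\mathsf{NP}$.

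**Table 1.** Deciding whether a facet with $p$ nonzero coefficients lifts.

| Arc lengths | $p=2$ | $p=3$ | fixed $p\ge4$ |
|---|---|---|---|
| general | polynomial | strongly NP-complete | strongly NP-complete |
| no set-ups, or classical | polynomial | polynomial | NP-complete, pseudo-polynomial |

## 2. The Face Induced by a Clique Inequality

Let $\alpha t\ge\beta$ be a nontrivial facet inducing inequality for $P(K)$, with support $H$ and $p=|H|$. Put $V=H\cup B(H)$ and

$$
Y=\{y\in T(H)\mid\alpha y=\beta\},\quad X=\{x\in T(V)\mid\alpha x=\beta\},\quad F=\{t\in P\mid\alpha t=\beta\}.
$$

No operation of $B(H)$ uses the machine of $H$. The dimension and the directions of a set are those of its affine hull, and $e_j$ denotes a unit vector. We use two facts from [5, Theorems 3.4 and 4.2]: the unit vectors are the extreme directions of $P(K)$, so that $\alpha\ge0$; and the inequality also induces a facet of $P(H)$.

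**Lemma 2.1.** *The set $Y$ has dimension $p-1$. Each $y\in Y$ is the earliest schedule for some sequence of $H$. For each $i\in H$, some $y\in Y$ has $y_i>L_i$. In particular, $\beta>0$.*

*Proof.* Since $\alpha$ is positive on $H$, the facet of $P(H)$ is bounded. Its vertices lie in $T(H)$, which gives the first claim. Each $y\in Y$ is componentwise at least the earliest schedule for its own sequence, and validity forces equality. If $y_i=L_i$ throughout $Y$, then $Y$ satisfies two independent equations, contrary to the first claim. ‖

**Lemma 2.2.** *$F$ is empty if and only if $X$ is. Otherwise $\operatorname{aff}F=\operatorname{aff}X\times\mathbb R^{N\setminus V}$.*

*Proof.* The schedules form a finite union of nonempty pointed polyhedra. Each point of $P$ is a convex combination of their vertices plus a nonnegative combination of their extreme rays. Such a ray $r$ is nonnegative and nondecreasing along each item. Thus $\alpha r\ge0$, and $\alpha r=0$ forces $r_V=0$. Hence every point of $F$ restricts to a point of $\operatorname{conv}X$.

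Conversely, let $x\in X$. Start the operations outside $V$ after all those in $V$, in an order compatible with $A$, leaving gaps larger than every arc length. All constraints involving these operations hold strictly. So the extensions of $x$ to points of $F$ contain an open subset of $\mathbb R^{N\setminus V}$. ‖

A *selection* $S$ on $V$ chooses one arc of each disjunctive pair in $V$. Let $D_S$ consist of these arcs, the conjunctive arcs in $V$, and arcs of length zero from a source to the first operations of the items. If $D_S$ is acyclic, its earliest schedule $x^S$ is the vector of longest path lengths from the source.

Call $S$ *tight* if $D_S$ is acyclic and $\alpha x^S=\beta$. Call $a\in B(H)$ *critical* for $S$ if it lies on a longest path in $D_S$ from the source to some node of $H$. Let $R$ be the set of nodes critical for every tight selection. Let $M$ be the matrix whose rows are the vectors $x^S$, $S$ tight, restricted to $H\cup R$.

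**Theorem 2.3.** *If no selection is tight, then $F=\emptyset$. Otherwise*

$$\dim F=n-1-\bigl(|H\cup R|-\operatorname{rank}M\bigr).$$

*Thus the inequality lifts if and only if a tight selection exists and $M$ has full column rank.*

*Proof.* A point $x\in X$ determines a selection $S$ with $D_S$ acyclic and $x\ge x^S$. From $\beta=\alpha x\ge\alpha x^S\ge\beta$ we see that $S$ is tight and $x_H=x^S_H$. So $X$ is the union of the sets $X_S$, $S$ tight, where $X_S$ consists of the points of $X$ obeying $S$ and contains $x^S$.

If $a$ lies on a longest path to $i\in H$, every $x\in X_S$ satisfies

$$x^S_a\le x_a\le x_i-(x^S_i-x^S_a)=x^S_a.$$

If $a\in B(H)$ is not critical, let $Z_a$ consist of $a$ and the nodes reachable from it by arcs whose constraints hold with equality at $x^S$. This set contains no critical node and no node of $H$. Raising all its coordinates by the same small amount keeps the point in $X_S$. (Similar shifts are used in the Appendix of [5].) In a topological order, the incidence vectors of the sets $Z_a$ form a triangular matrix with unit diagonal. Hence

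$$\operatorname{aff}X_S=x^S+\operatorname{span}\{e_a\mid a\in B(H)\text{ is not critical for }S\}.$$

Therefore $\operatorname{aff}X$ is the product of $\mathbb R^{B(H)\setminus R}$ and the affine hull of the rows of $M$. Since $\beta>0$, the latter has dimension $\operatorname{rank}M-1$. Now apply Lemma 2.2. ‖

The matrix $M$ may have exponentially many rows, and the next two sections give tests that avoid it. Call $x\in X$ *strict* if each disjunction within $B(H)$ holds at $x$ with strict inequality.

**Corollary 2.4.** *If every $y\in Y$ extends to a strict point of $X$, the inequality lifts.*

*Proof.* Given $i\in H$, choose $y\in Y$ with $y_i>L_i$, and a strict extension of it. The conjunctive constraints allow the delays on $B(i)$ to range over the full-dimensional simplex $0\le u_1\le\dots\le u_m\le y_i-L_i$. Small moves in this simplex violate no disjunction. So every $e_a$, $a\in B(H)$, is a direction of $X$. Since $X$ projects onto $Y$, we get $\dim X=|V|-1$, and Lemma 2.2 applies. ‖

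**Example 2.1.** Take a classical shop with items $(1,2,3)$ and $(4,5)$, lengths $\tau=(1,1,1,1,2)$, and machines $\{1\}$, $\{2,4\}$ and $K=\{3,5\}$. The inequality $2t_3+t_5\ge7$ induces a facet of $P(K)$. The clique is not dominant, since $w_{24}=w_{35}=2$. There are three tight selections, and $R=\{4\}$. In the coordinates $(t_3,t_5,t_4)$, the rows of $M$ are $(2,3,0)$, $(2,3,2)$ and $(3,1,0)$. They are independent, so the inequality lifts.

## 3. Dominance on the Core

Say that a disjunctive pair $\{a,b\}\subseteq B(K)$ *clashes* if $w_{ab}\ge0$ and $w_{ba}\ge0$. The *core* of $K$ is the smallest set $C\subseteq B(K)$ such that:

(i) $C$ contains both members of every clashing pair;

(ii) if $a\in C$, $b\in B(K)$, and $(a,b)$ is either a conjunctive arc or a disjunctive arc with $w_{ab}<0$, then $b\in C$.

**Theorem 3.1.** *If every disjunctive arc with both ends in the core is dominated, then every nontrivial facet of $P(K)$ lifts. The hypothesis can be checked in $O(n+|E|)$ steps.*

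*Proof.* One graph search finds the core, which gives the time bound.

Take a nontrivial facet and a point $y\in Y$, with delays $u_i$, $i\in H$. For $a\in B(i)$, put $u_a=u_i$ if $a\in C$ and $u_a=0$ otherwise. By (ii), delays are nondecreasing along each item.

Consider a disjunctive pair $a\in B(i)$, $b\in B(h)$. Suppose first that both nodes lie in $C$, and that $i$ precedes $h$ in $y$. Then

$$u_b-u_a=u_h-u_i\ge w_{ih}>w_{ab}.$$

If they do not both lie in $C$, the pair does not clash, and we may assume $w_{ab}<0$. By (ii), $a\notin C$, so $u_b-u_a=u_b\ge0>w_{ab}$. The extension is thus strict, and Corollary 2.4 applies. ‖

Theorem 3.1 contains the lifting theorem of [5], and can give exponentially many facets where that theorem gives none.

**Example 3.1.** In a classical shop with $p$ items, let item $i$ spend $2i$ time units on a machine of its own, one unit on a common machine, $2(p-i)+1$ units on another machine of its own, and one unit on a second common machine $K$. All reduced lengths in $K$ equal $1$. On the first common machine, the arc from item $i$ to item $h$ has reduced length $2(i-h)+1$. So no subclique of $K$ with two or more nodes is dominant. But no pair clashes, and the core is empty. Hence all $2^p-p-1$ nontrivial facets

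$$\sum_{i\in H}u_i\ge\binom{|H|}{2},\qquad H\subseteq K,\ |H|\ge2,$$

of $P(K)$ (see [10]) lift.

## 4. Inequalities with Few Positive Coefficients

For $y\in Y$, let $X(y)=\{x\in X\mid x_H=y\}$. If $i$ is the first operation in $y$, then $y_i=L_i$, so all of $B(i)$ has delay zero throughout $X(y)$. Only $p-1$ items remain to be scheduled.

Let first $H=\{i,h\}$. By Lemma 2.1, the two points of $Y$ have delays $(0,w_{ih})$ and $(w_{hi},0)$, with $w_{ih},w_{hi}>0$. The inequality is that of [5, Theorem 4.5]:

$$w_{ih}u_i+w_{hi}u_h\ge w_{ih}w_{hi}.\tag{4.1}$$

Let $b_1,\dots,b_k$ be the chain $B(h)$. For $b\in B(h)$, let $J_b$ be the interval $[0,w_{ih}]$, less the open interval $(-w_{ba},w_{ab})$ if $b$ shares a machine with some $a\in B(i)$. Compute

$$
u^-(b_j)=\min\{v\in J_{b_j}\mid v\ge u^-(b_{j-1})\},\qquad
u^+(b_j)=\max\{v\in J_{b_j}\mid v\le u^+(b_{j+1})\},
$$

omitting the conditions that refer to $b_0$ or $b_{k+1}$. Define $u^-$ and $u^+$ on $B(i)$ by exchanging $i$ and $h$.

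**Theorem 4.1.** *Inequality (4.1) lifts if and only if $u^-(b)$ and $u^+(b)$ exist and $u^-(b)<u^+(b)$ for every $b\in B(H)$. This can be checked in $O(n+|E|)$ steps.*

*Proof.* Let $y\in Y$ have $i$ first. The points of $X(y)$ correspond to the nondecreasing sequences whose $j$th term lies in $J_{b_j}$. By induction, the recursions succeed exactly when such a sequence exists, and they then give the least and the greatest one. If they fail, $t_i$ and $t_h$ are both constant on $F$, which is then not a facet.

If they succeed, each sequence

$$\bigl(u^-(b_1),\dots,u^-(b_j),u^+(b_{j+1}),\dots,u^+(b_k)\bigr),\qquad 0\le j\le k,$$

is feasible. Taking successive differences shows that the directions of $X(y)$ are spanned by the $e_b$ with $b\in B(h)$ and $u^-(b)<u^+(b)$. The same holds for the other point of $Y$, with $B(i)$ in place of $B(h)$. The two points of $Y$ differ, so

$$\dim X=1+|\{b\in B(H)\mid u^-(b)<u^+(b)\}|.$$

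Lemma 2.2 completes the proof. ‖

For $p=3$, two items remain, and we need the affine hull of a union of possibly exponentially many polytopes.

A *two-item system* consists of chains $a_1,\dots,a_m$ and $b_1,\dots,b_k$ with no set-ups, and a finite set $W_c$ of nonnegative integers for each operation $c$. These sets are given as lists of intervals, $\omega$ in all. An operation has at most one *partner*, the operation of the other chain on its machine. A *solution* is an integer schedule $x$ of the two chains with $x(c)\in W_c$ for all $c$. We say that $c$ *ends* at $x(c)+\tau_c$. Since there are no set-ups, a disjunction holds whenever one partner ends no later than the other starts.

The next two lemmas adapt the idea behind the geometric method for two jobs [2, 6], which Aggoune [1] extended to machines with periods of unavailability. The new step is Lemma 4.4.

**Lemma 4.2.** *For each $i$ there is a set $\Omega_i$ of at most $\omega+m$ integers with the following property. If $x$ is a solution with $x(a_i)\notin\Omega_i$, then some solution $z$ has $z(a_i)=x(a_i)$ and $z(b_k)\le x(b_k)$, and $z-e_{a_i}$ is also a solution.* (For $k=0$, omit the condition on $b_k$.)

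*Proof.* If $a_r$ has partner $b_s$, let $\Pi_r=\{a_1,\dots,a_{r-1},b_1,\dots,b_s\}$. The *clearing time* of a solution $z$ of the subsystem on $\Pi_r$ is

$$\max\{z(a_{r-1})+\tau_{a_{r-1}},\ z(b_s)+d_{b_sa_r}\},$$

without the first term if $r=1$. For every $r$, let $\Theta_r$ consist of the left endpoints of the intervals of $W_{a_r}$, together with the least clearing time if there is one. Put

$$\Omega_i=\{\theta+L_{a_i}-L_{a_r}\mid r\le i,\ \theta\in\Theta_r\}.$$

Call $a_r$ *held* if it starts at a left endpoint of $W_{a_r}$, or exactly $d_{b_sa_r}$ after its partner $b_s$. Given $x$, let $r\le i$ be the largest index such that $a_r$ is held, or $r=1$, or $a_{r-1}$ ends strictly before $a_r$ starts. Then $a_r,\dots,a_i$ run without waiting, so $x(a_r)\notin\Theta_r$.

Suppose $a_r$ is held. It must be held by its partner $b_s$. The clearing time of $x$ on $\Pi_r$ is then $x(a_r)$, and is not the least one. Replace $x$ on $\Pi_r$ by a solution with smaller clearing time. Now $b_s$ starts earlier than before, and all other operations of $\Pi_r$ end strictly before $x(a_r)$. All operations outside $\Pi_r$ start at or after $x(a_r)$, since $d_{b_sa_r}\le\tau_{b_s}$. So the result is a solution, and $b_k$ starts no later than before.

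In either case we have a solution in which none of $a_r,\dots,a_i$ is held, and $a_{r-1}$, if it exists, ends strictly before $a_r$ starts. We can move $a_r,\dots,a_i$ one unit earlier, one at a time in this order, keeping feasibility. Let $z$ be the solution just before the last move. ‖

**Lemma 4.3.** *In polynomial time one can decide whether a two-item system has a solution, and find one that minimizes or maximizes a given coordinate.*

*Proof.* Add dummy operations $a_0,b_0$ with start and length zero. Let $\Phi(i,j)$ be the set of componentwise minimal pairs $(x(a_i),x(b_j))$ over the solutions of the subsystem ending with $a_i$ and $b_j$. For $i\ge1$, Lemma 4.2 applied to that subsystem puts the first component of each minimal pair in its set $\Omega_i$. Hence $|\Phi(i,j)|\le\omega+m+1$ for all $i,j$.

Take a solution for $(i-1,j)$ with pair $(v,v')$. It extends to a solution for $(i,j)$ in which $a_i$ starts last, at time $z$, exactly when

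$$z\in W_{a_i},\qquad z\ge v+\tau_{a_{i-1}},\qquad z\ge v',$$

and $z\ge v'+d_{b_ja_i}$ if $a_i,b_j$ are partners. Indeed, $b_1,\dots,b_{j-1}$ have ended by time $v'$. These conditions weaken as $v,v'$ decrease. The case in which $b_j$ starts last is symmetric.

So $\Phi(i,j)$ is obtained by extending each pair in $\Phi(i-1,j)$ and $\Phi(i,j-1)$ as early as possible and keeping the minimal results. We store one solution with each pair. To optimize $x(c)$, use bisection on $W_c$. ‖

**Lemma 4.4.** *The affine hull of the solutions of a two-item system can be computed in polynomial time.*

*Proof.* Assume that a solution exists. Call $c$ *movable* if there is an $x$ such that $x$ and $x+e_c$ are both solutions, and *rigid* otherwise. Two such solutions put $c$ and its partner in the same order. Hence $c$ is movable exactly when the system stays solvable after we increase $\tau_c$ and the length of any disjunctive arc leaving $c$ by one, and replace $W_c$ by $\{v\mid v,v+1\in W_c\}$. Lemma 4.3 decides this.

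Every movable $c$ contributes the direction $e_c$. It remains to find the affine hull of the projection $Z$ of the solutions onto the rigid coordinates, if there are any. By Lemma 4.2 and symmetry, a rigid operation has at most $\omega+m+k$ possible starting times. We list them by repeated minimization.

Order the operations of a solution by starting time, breaking ties in favor of the first chain. A solution *passes the marker* $\mu=(c,v,j)$ if the rigid operation $c$ starts at $v$ and comes after exactly $j$ operations of the other chain. Let $c'$ be the $j$th operation of that chain; conditions on $c'$ are void if $j=0$. The marker determines the set $\Pi(\mu)$ of operations that come before $c$. Passing $\mu$ amounts to bounds on at most three coordinates. Hence the markers passed by some solution, and the pairs of markers passed by a common solution, can be listed in polynomial time.

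Suppose $x$ and $z$ pass $\mu$, and $x(c')\le z(c')$. Their *splice*, equal to $x$ on $\Pi(\mu)$ and to $z$ elsewhere, is a solution. Indeed, the operations of $\Pi(\mu)\setminus\{c'\}$ end by time $v$, and those outside $\Pi(\mu)$ start at or after $v$. A constraint between $c'$ and an operation outside $\Pi(\mu)$ holds in $z$ with $c'$ first, so it survives when $c'$ starts earlier. The splice passes the markers of $x$ up to $\mu$ and those of $z$ from $\mu$ on.

For each listed $\mu=(c,v,j)$, find solutions $x^-_\mu$ and $x^+_\mu$ that minimize and maximize the start of $c'$ among those passing $\mu$. Define two vectors on the rigid coordinates:

- $\varphi(\mu)$ equals $x^-_\mu$ on $\Pi(\mu)\cup\{c\}$ and zero elsewhere;
- $\psi(\mu)$ equals $x^+_\mu$ outside $\Pi(\mu)$ and zero on $\Pi(\mu)$.

Let $Z_0$ consist of the following vectors:

(a) $\varphi(\mu)+\psi(\mu)-ve_c$, for each listed $\mu=(c,v,j)$;

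(b) $\varphi(\mu)+\psi(\nu)$, whenever some solution $z$ passes $\mu$ and then $\nu$ with no rigid operation between them;

(c) $\psi(\mu)$ if no rigid operation comes before $c$, and $\varphi(\mu)$ if none comes after $c$.

Which operations lie before, between or after markers is determined by the markers themselves. So $Z_0$ can be computed in polynomial time.

We have $Z_0\subseteq Z$. For (a), splice $x^-_\mu$ with $x^+_\mu$. For (b), splice $x^-_\mu$ with $z$ at $\mu$, and the result with $x^+_\nu$ at $\nu$. The vectors in (c) are the projections of $x^+_\mu$ and $x^-_\mu$.

Finally, let a solution pass the markers $\mu_l=(c_l,v_l,j_l)$, $l=1,\dots,r$, in this order, one for each rigid operation. Its projection $\sum_lv_le_{c_l}$ equals

$$
\psi(\mu_1)+\sum_{l=1}^{r-1}\bigl[\varphi(\mu_l)+\psi(\mu_{l+1})\bigr]+\varphi(\mu_r)-\sum_{l=1}^{r}\bigl[\varphi(\mu_l)+\psi(\mu_l)-v_le_{c_l}\bigr].
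$$

This combination of elements of $Z_0$ has coefficient sum $(r+1)-r=1$. Thus $\operatorname{aff}Z=\operatorname{aff}Z_0$. ‖

**Theorem 4.5.** *Let $G$ have no set-ups. For $p=3$, the dimension of $F$ can be computed in polynomial time. For every fixed $p$, it can be computed in time polynomial in $n$ and the largest arc length.*

*Proof.* The set $Y$ is found among $p!$ earliest schedules. By Lemma 2.2, it suffices to compute $\operatorname{aff}X(y)$ for each $y\in Y$. The set $X(y)$ is a finite union of polytopes given by bounds and difference constraints with integer data. So its integer points have the same affine hull. Its coordinates are at most $\Lambda$, defined as $n$ times the largest arc length.

Let $p=3$, and let $i$ be first in $y$. For $h\in H\setminus\{i\}$ and $b\in B(h)$, let $W_b$ consist of the integers in $[L_b,L_b+y_h-L_h]$ compatible with the fixed operation of $B(i)$ on the same machine, if there is one. This gives a two-item system whose solutions correspond to the integer points of $X(y)$. Apply Lemma 4.4.

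For fixed $p$, build the integer schedules of $B(H)$ in order of starting time. A *state* records, for each item, its last scheduled operation and the start of that operation. There are at most $((n+1)(\Lambda+1))^p$ states. The next operation $b$ of a chain $B(h)$ may start at any integer in $[L_b,L_b+y_h-L_h]$ that is at least every recorded start and satisfies the constraints with the recorded operations. All other scheduled operations have ended by then.

The possible extensions thus depend only on the state. For each state, keep an affine basis of the partial schedules leading to it, as in Karr's method [9]. Such a basis is extracted from the extended bases of the preceding states. The final states give $\operatorname{aff}X(y)$. ‖

## 5. The Complexity of the Lifting Problem

For fixed $p\ge2$ we consider two problems.

**LIFT($p$).** Given $G$, a clique $K$, and a facet inducing inequality for $P(K)$ with $p$ nonzero coefficients, does the inequality lift?

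**LIFT-ALL($p$).** Given $G$ and a clique $K$ with $p$ nodes, do all nontrivial facets of $P(K)$ lift?

We reduce the following problem to both.

**DELAY($q$).** Given a shop with $q$ items and integers $U_1,\dots,U_q\ge0$, is there a schedule in which every operation of item $i$ has delay at most $U_i$, for all $i$?

An operation is *private* if it is alone on its machine.

**Lemma 5.1.** *Let $l,r$ be integers with $r-l\ge2$. Any two items can be extended, with classical lengths, so that they end in operations $a,b$ on a new machine and the only new disjunction is $u_b-u_a\notin(l,r)$. The length of the longest item grows by $O(|l|+|r|)$.*

*Proof.* Put $\tau_a=1$ and $\tau_b=r-l-1$. Precede $a$ and $b$ by private operations, the shorter of length one, so that $L_a-L_b=r-1$. Then $w_{ab}=r$ and $w_{ba}=-l$. ‖

We call such an extension a *meeting*.

**Lemma 5.2.** *DELAY($q$) is strongly NP-hard for $q\ge2$. For classical shops it is NP-hard for $q\ge3$.*

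The second assertion is a version of the known hardness of shops with three jobs [7, 12]. Both assertions are proved in the Appendix.

**Lemma 5.3.** *Let $p\ge3$. From an instance $I$ of DELAY($p-1$) one can construct in polynomial time a graph $G$, a clique $K$ with $p$ nodes, and a facet of $P(K)$ with $p$ positive coefficients, such that:*

*(i) if $I$ is feasible, all nontrivial facets of $P(K)$ lift;*

*(ii) if $I$ is infeasible, the given facet does not lift.*

*The lengths in $G$ are polynomially bounded in the size and the numbers of $I$, and $G$ is classical if $I$ is.*

*Proof.* Let $I$ have $\nu$ operations. Multiply its lengths by $\nu+1$ and replace $U_i$ by $(\nu+1)U_i+\nu$. This preserves the answer, since the delays in an earliest schedule are multiples of $\nu+1$. If $I$ is feasible, scale a feasible schedule and add $0,1,\dots,\nu-1$ to its starting times in nondecreasing order. We get a schedule $x^*$ in which all disjunctions hold strictly and all delays are strictly below the new bounds. From now on, $I$ and $U_i$ refer to the scaled instance.

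Let $\Gamma$ be one more than the largest $|w_{ab}|$ in $I$ (or $1$ if there is none), and put $Q=p\Gamma+\max_iU_i$. Add an item $p$. For each $i<p$, append a meeting of an operation $f_i$ of item $i$ with an operation $g_i$ of item $p$, requiring

$$u(f_i)-u(g_i)\notin(U_i,\,2pQ).\tag{5.1}$$

End each item $i\le p$ with a private operation followed by an operation also called $i$. These last operations form a machine $K=\{1,\dots,p\}$ with $\tau_i=d_{ih}=2Q$. Choose the private lengths so that $L_1=\dots=L_{p-1}=L$ and $L_p=L+Q$ for some $L$. The triangle inequality holds on all new machines.

Consider the earliest schedule for a sequence of a subset of $K$. Its starting times are $L+Q,L+3Q,\dots$ if $p$ is first, and $L,L+2Q,\dots$ otherwise. Every operation but the first has delay at least $Q$, and all delays are below $2pQ$.

The given facet is

$$u_1+\dots+u_{p-1}+(p+1)u_p\ge(p^2-1)Q.\tag{5.2}$$

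At an earliest schedule for $K$, the slack in (5.2) is zero if $p$ is first, and $2p(k-2)Q$ if $p$ is in position $k\ge2$. So (5.2) is valid, and holds with equality exactly at the earliest schedules with $p$ first or second. Those with $p$ first have $u_p=0$ and permute $p-1$ distinct numbers, so they have dimension $p-2$. Those with $p$ second have $u_p=Q$. Hence (5.2) induces a facet of $P(K)$.

(i) Take any nontrivial facet, with support $H$, and any $y\in Y$. By Corollary 2.4, it suffices to find a strict extension of $y$.

If $p$ is first in $y$, give $B(p)$ delay zero. Schedule the other items of $H$ by $x^*$, and let their appended operations in $B(H)$ keep the delay of the item's last operation in $I$. These delays are below $U_i<Q$, so the extension is feasible and strict.

Otherwise, give delay $(k-1)\Gamma$ to all predecessors of the $k$th operation of $H\setminus\{p\}$ in $y$. If $p\in H$, give $B(p)$ delay $Q$. The conjunctive constraints hold. The disjunctions of $I$ hold strictly, since the delays of different items differ by at least $\Gamma$. Those in (5.1) hold strictly, since $u(f_i)-u(g_i)<0$.

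(ii) Suppose that some point of the set $X$ belonging to (5.2) has $p$ first. Then $u(g_i)=0$ and $u(f_i)\le u_i<2pQ$. By (5.1), $u(f_i)\le U_i$ for all $i<p$, so $I$ is feasible. Thus, if $I$ is infeasible, $u_p=Q$ on $X$, and hence on $F$. This equation is independent of equality in (5.2), so $F$ is not a facet. ‖

We can now prove the classification announced in Table 1.

**Theorem 5.4.** *Fix $p\ge2$. The following statements hold for both LIFT($p$) and LIFT-ALL($p$).*

*(i) For general arc lengths, the problem is polynomial if $p=2$ and strongly NP-complete if $p\ge3$.*

*(ii) For graphs with no set-ups, it is polynomial if $p\le3$. If $p\ge4$, it is solvable in pseudo-polynomial time, and is NP-complete even for classical graphs.*

*Proof.* If $|K|=p$, then $P(K)$ is generated by $p!$ earliest schedules and $p$ unit vectors. Its facets are therefore bounded in number and can be listed in polynomial time. The algorithmic claims follow from Theorems 4.1 and 4.5.

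By Lemma 2.2, an inequality lifts exactly when $X$ contains $|V|$ affinely independent points. As in the first paragraph of the proof of Theorem 4.5, which holds for all arc lengths, these can be taken integer and bounded by $\Lambda$. So both problems are in NP. Hardness follows from Lemmas 5.2 and 5.3. ‖

## Appendix: Proof of Lemma 5.2

Items consisting of one private operation can be added freely, so it suffices to treat $q=2$ and $q=3$, respectively. We use the NP-completeness of 3-SAT and PARTITION [8]. No machine below has more than two operations, so the triangle inequality is vacuous.

**(i) Two items, general lengths.** Number the occurrences of literals in a 3-SAT formula $1,\dots,r$, clause by clause. Consider the following system in real variables $\xi_j,\eta_j$, $0\le j\le r+1$:

$$\xi_0,\eta_0\ge0,\qquad \xi_{r+1},\eta_{r+1}\le0;\tag{A.1}$$

$$|\xi_j-\eta_j|\ge2,\qquad 1\le j\le r;\tag{A.2}$$

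$$\xi_j\ge\eta_0,\qquad\xi_{r+1}\ge\eta_j-2,\qquad 1\le j\le r;\tag{A.3}$$

$$\xi_k\ge\eta_j-1\qquad\text{for complementary occurrences }j<k;\tag{A.4}$$

and, for each clause with occurrences $j,j+1,j+2$,

$$\eta_j\ge\xi_0+1,\quad\eta_{j+1}\ge\xi_j-2,\quad\eta_{j+2}\ge\xi_{j+1}-2,\quad\eta_{r+1}\ge\xi_{j+2}-2.\tag{A.5}$$

Given a solution, call occurrence $j$ *chosen* if $\eta_j\ge\xi_j+2$. If a clause has no chosen occurrence, (A.2) and (A.5) give $1\le\eta_j\le\eta_{j+1}\le\eta_{j+2}\le\eta_{r+1}$, contrary to (A.1). If complementary occurrences $j<k$ are both chosen, we obtain in turn $\eta_j\ge2$, $\xi_k\ge1$, $\eta_k\ge3$ and $\xi_{r+1}\ge1$, again contrary to (A.1). So the chosen literals are consistent and satisfy the formula.

Conversely, given a satisfying assignment, choose one true occurrence in each clause. Within the clause, set $(\xi_j,\eta_j)=(3,1)$ before that occurrence, $(0,2)$ at it, and $(2,0)$ after it. Set the four variables in (A.1) to zero. This solves the system, with all values in $[0,3]$.

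We now express the system as an instance of DELAY(2). Begin with chains $a_0,\dots,a_{r+1}$ and $b_0,\dots,b_{r+1}$. Their delays will be $(4j+\xi_j)\rho$ and $(4j+\eta_j)\rho$, where $\rho$ is the final number of operations. Put $U_1=U_2=U=4(r+1)\rho$, which enforces (A.1). For $1\le j\le r$, let $a_j$ and $b_j$ share a machine, with both reduced lengths $2\rho$. This gives (A.2).

Each inequality in (A.3)–(A.5) says that a variable of index $k$ is at least $\gamma$ plus a variable of the other chain of index $j$, where $j<k$ and $\gamma\ge-2$. Insert a new operation $c$ just after the operation of index $j$, and a new operation $c'$ just before the operation of index $k$. Between two consecutive original operations, those inserted after the first precede those inserted before the second. Let $c,c'$ share a new machine, with

$$w_{cc'}=(4(k-j)+\gamma)\rho,\qquad w_{c'c}=U+\rho.$$

The delay bound excludes the second alternative. The first implies the required inequality, since delays are nondecreasing along the chains. Conversely, a solution with values in $[0,3]$ gives a feasible schedule when each inserted operation receives the delay of its original operation.

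Finally, put $\tau=1$ throughout, and $d_{ab}=w_{ab}+L_b-L_a$ on every disjunctive arc. These lengths are positive because $w_{ab}\ge\rho>|L_b-L_a|$. All numbers are polynomially bounded, so the hardness is strong.

**(ii) Three items, classical lengths.** Let $s_1,\dots,s_m$ be positive integers with sum $2\sigma$. Put $\Delta=2\sigma$, $U_1=U_2=\sigma$ and $U_3=4(m+1)\Delta$. For $k=1,\dots,m$, with $\lambda=4k\Delta$, append the following round of four meetings. In each line, $v_i$ is the delay of item $i$ at that meeting.

$$
\begin{array}{ll}
\text{(a)}& v_3-v_1\ge\lambda+s_k,\\
\text{(b)}& v_3-v_1\notin(\lambda,\ \lambda+2\Delta),\\
\text{(c)}& v_3-v_2\notin(\lambda+\Delta,\ \lambda+3\Delta),\\
\text{(d)}& v_3-v_2\le\lambda+3\Delta-s_k.
\end{array}
$$

Under the delay bounds, (a) and (d) are obtained from Lemma 5.1 by taking $l=-U_3-1$ and $r=U_3+1$, respectively.

Consider a feasible schedule. If $v_3-v_1\le\lambda$ at (b), the delay of item 1 grows by at least $s_k$ from (a) to (b). Otherwise $v_3\ge\lambda+2\Delta$ at (b). Since $v_2\le\sigma<\Delta$, meeting (c) then forces $v_3-v_2\ge\lambda+3\Delta$, and the delay of item 2 grows by at least $s_k$ from (c) to (d). Each $s_k$ is thus charged to item 1 or item 2, and each is charged at most $\sigma$. This is a partition into equal sums.

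Conversely, take such a partition. Let $z_1,z_2$ be the sums assigned to items 1 and 2 before round $k$.

- If $s_k$ goes to item 1, use $v_3=\lambda+z_1+s_k$ and $v_2=z_2$ throughout the round. Take $v_1=z_1$ at (a) and $v_1=z_1+s_k$ at (b).
- If $s_k$ goes to item 2, use $v_3=\lambda+3\Delta+z_2$ and $v_1=z_1$ throughout the round. Take $v_2=z_2$ at (c) and $v_2=z_2+s_k$ at (d).

Give each private operation the delay of the operation that follows it. Conditions (a)–(d) hold, and $\lambda\le v_3\le\lambda+4\Delta$ in round $k$. Hence all delays are nondecreasing and within their bounds. ‖
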